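# WEAK STATIONARITY AND GAUGE COMPLETENESS OF METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kruger proved that two strict stationarity constants, one built from the slope and the other from the descent on small balls, coincide for lower semicontinuous functions on complete metric spaces. The metric spaces on which this conclusion holds are determined here. The constants coincide at a given point for all lower semicontinuous functions if and only if some closed ball about the point is *gauge complete*. This property is defined by the convergence of Lipschitz curves with small gaps and is strictly weaker than completeness. If no such ball exists, the constants equal $-\infty$ and $0$ for some bounded lower semicontinuous function. For an individual function, local gauge completeness of the epigraph is sufficient, without any semicontinuity. The spaces on which the other inequality in Kruger's theorem is an equality for all lower semicontinuous functions are characterized as well. Explicit criteria are given for several classes of spaces.

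**Key words:** Variational analysis, stationarity, regularity, slope, Ekeland variational principle, error bound, completeness, hereditarily Baire space.

## 1 Introduction

This paper is concerned with the hypotheses under which pointwise descent of a function on a metric space implies uniform descent on balls.

Three nonpositive constants describe the descent of a function $\varphi$ near a point $x^\circ$. The constant $\hat\tau$ is, up to sign, the limiting slope. The constant $\hat\theta$ measures the descent on small balls uniformly in their centres. The intermediate constant $\bar\theta$ is obtained by shrinking the balls before moving the centres. By Theorem 1 of Kruger [14] (see also [15]),
$$\hat\tau[\varphi](x^\circ)\le\bar\theta[\varphi](x^\circ)\le\hat\theta[\varphi](x^\circ),\tag{1}$$
with equalities if the space is complete and $\varphi$ is lower semicontinuous near $x^\circ$. The proof, based on an idea of Kummer, applies Ekeland's principle [11] on a small ball. So one complete ball about $x^\circ$ is enough.

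Ekeland's principle is equivalent to completeness [22, 24] (see the survey [5]), so that proof does not extend to other spaces. On Riemannian and Finsler manifolds even infinitesimal versions of the principle are equivalent to (forward) completeness [1, 18]. In incomplete spaces, points of small slope have recently been obtained for functions assumed to have gradient flows [7], and for geodesically convex functions assumed to have proximal points [8]. These results leave open on which spaces (1) is an equality for all lower semicontinuous functions. The corresponding question for the contraction principle is studied in [3, 12].

The main result, Theorem 4, answers this question for arbitrary metric spaces. The equality $\hat\tau=\hat\theta$ holds at $x^\circ$ for all lower semicontinuous functions exactly when the space is *gauge complete* near $x^\circ$. Otherwise even weak inf-stationarity and weak inf-$\theta$-stationarity are different properties. Theorem 5 gives the corresponding criterion, *weak gauge completeness*, for the equality $\bar\theta=\hat\theta$. Gauge completeness of the whole space also turns out to be necessary and sufficient for the validity of the slope criterion for error bounds, known in complete spaces from [2, 13].

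Section 2 contains the definitions. In Section 3 a local form of Ekeland's principle is proved, and both hypotheses of Kruger's theorem are replaced by one weaker condition on the epigraph. Section 4 carries out the main step, which is the construction of a gauge from the existence of almost stationary points. The two criteria are proved in Section 5. Section 6 gives explicit conditions for length spaces, spaces that are locally compact outside a complete set, snowflaked and ultrametric spaces, and subsets of the line, together with examples.

Throughout, $(X,d)$ is a metric space, $\tilde X$ is its completion, and $B_\rho(x)$ is a closed ball. Products carry the maximum metric, and $d(x,\emptyset)=+\infty$. We abbreviate "lower semicontinuous" to lsc. The class of proper lsc functions $X\to\mathbb R\cup\{+\infty\}$ that are bounded from below is denoted by $\mathcal F(X)$.

## 2 Stationarity Constants and Gauge Completeness

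Let $\varphi:X\to\mathbb R\cup\{\pm\infty\}$. Following [14], at a point $x$ where $\varphi$ is finite put
$$\theta_\rho[\varphi](x)=\inf_{B_\rho(x)}\varphi-\varphi(x),\qquad \theta[\varphi](x)=\limsup_{\rho\to+0}\frac{\theta_\rho[\varphi](x)}{\rho},$$
$$\tau[\varphi](x)=\liminf_{u\to x}\frac{\min(\varphi(u)-\varphi(x),0)}{d(u,x)},$$
with $\tau[\varphi](x)=0$ if $x$ is isolated. Then $\tau\le\theta\le0$, and $-\tau$ is the slope of [6].

Functions are always assumed finite at the reference point $x^\circ$. The constants in (1) are
$$\hat\tau[\varphi](x^\circ)=\limsup_{x\xrightarrow{\varphi}x^\circ}\tau[\varphi](x),\qquad \bar\theta[\varphi](x^\circ)=\limsup_{x\xrightarrow{\varphi}x^\circ}\theta[\varphi](x),\qquad \hat\theta[\varphi](x^\circ)=\limsup_{x\xrightarrow{\varphi}x^\circ,\ \rho\to+0}\frac{\theta_\rho[\varphi](x)}{\rho}.$$
In these limits $x\to x^\circ$ and $\varphi(x)\to\varphi(x^\circ)$, and $x=x^\circ$ is allowed. The formula for $\hat\tau$ agrees with the original definition by [14, Theorem 1(ii)]. The function is *weakly inf-stationary* at $x^\circ$ if $\hat\tau[\varphi](x^\circ)=0$, and *weakly inf-$\theta$-stationary* if $\hat\theta[\varphi](x^\circ)=0$.

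The conditions on the space involve Lipschitz curves whose parameter set may have gaps. Put
$$Y=X\times[0,1],\qquad \tilde Y=\tilde X\times[0,1].$$

**Definition 1.** Let $T\subset[0,1)$ be a nonempty set such that $b=\sup T\notin T$ and $T\cup\{b\}$ is closed.

(i) A *chain* is a nonexpansive mapping $\gamma:T\to\tilde X$. Its *graph* is $\{(\gamma(t),t):t\in T\}$, its *end* is $p=\lim_{t\to b}\gamma(t)\in\tilde X$, and its *terminal point* is $(p,b)\in\tilde Y$.

(ii) A *gauge* is an arbitrary function $\delta:\tilde Y\to(0,\infty)$. The chain $\gamma$ is *$\delta$-fine* if
$$T\cap\big(t,\ t+\delta(\gamma(t),t)\big]\ne\emptyset\quad\text{for all }t\in T.$$

The terms in (ii) are borrowed from the Henstock–Kurzweil integral.

Let $\mathcal C_0$ be the family of chains with values in $X$. Let $\mathcal C_1\supset\mathcal C_0$ be the family of chains for which $\gamma^{-1}(X)$ is dense in $T$. A *tail* of $\gamma\in\mathcal C_i$ is its restriction to $T\cap[t_0,b)$, where $\gamma(t_0)\in X$. Such $t_0$ exist arbitrarily close to $b$. A tail belongs to $\mathcal C_i$ and has the same terminal point as $\gamma$.

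A set $R\subset\tilde Y$ is called *$\mathcal C_i$-avoidable* if there is a gauge $\delta$ such that no $\delta$-fine chain from $\mathcal C_i$ has its terminal point in $R$.

**Definition 2.** $X$ is

(i) *gauge complete* if there is a gauge $\delta$ such that every $\delta$-fine chain with values in $X$ has its end in $X$, that is, if $\tilde Y\setminus Y$ is $\mathcal C_0$-avoidable;

(ii) *weakly gauge complete* if every $G_\delta$ subset of $\tilde Y$ disjoint from $Y$ is $\mathcal C_1$-avoidable.

$X$ has one of these properties *near* $x^\circ$ if the metric space $B_r(x^\circ)$ has it for some $r>0$.

It will follow from Theorem 3 that (i) implies (ii).

**Proposition 1.** *Complete spaces are gauge complete. So are closed subspaces and finite products of gauge complete spaces.*

*Proof.* For a complete space any gauge will do. For a closed subspace, restrict the gauge. For a product of two spaces, take $\delta((x_1,x_2),t)=\min(\delta_1(x_1,t),\delta_2(x_2,t))$. □

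## 3 Local Ekeland Points

The first lemma is a transfinite iteration of the kind used by Caristi [4], with the steps restricted by a gauge.

**Lemma 1.** *Let $\delta$ be a gauge and let $G\subset\tilde X\times[0,1/2]$ be nonempty. Suppose that for each $(x,t)\in G$ there is $(u,s)\in G\cap Y$ with*
$$0<s-t\le\delta(x,t),\qquad d(u,x)\le s-t.\tag{2}$$
*Then some $\delta$-fine chain from $\mathcal C_1$ has its graph in $G$ and its terminal point outside $G$.*

*Proof.* Suppose not. We define points $(x_\alpha,t_\alpha)\in G$ for all countable ordinals so that $t_\alpha<t_\beta$ and $d(x_\alpha,x_\beta)\le t_\beta-t_\alpha$ whenever $\alpha<\beta$. Start in $G\cap Y$, and use (2) at successor ordinals.

At a limit ordinal $\lambda$ consider the mapping $t_\alpha\mapsto x_\alpha$, $\alpha<\lambda$. It is a chain, because limits were taken at the earlier limit ordinals. It is $\delta$-fine by (2). It belongs to $\mathcal C_1$, because $x_\alpha\in X$ for all nonlimit $\alpha$. Hence its terminal point lies in $G$, and we take this point as $(x_\lambda,t_\lambda)$.

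This produces uncountably many disjoint nonempty intervals $(t_\alpha,t_{\alpha+1})$, which is impossible. □

**Theorem 1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be bounded from below, $f(x')<\infty$ and $c>0$. Suppose that the subspace*
$$E=\{(x,\mu)\in X\times\mathbb R:\ f(x)\le\mu\le f(x')-c\,d(x,x')\}$$
*is gauge complete. Then there is $x\in X$ such that $f(x)+c\,d(x,x')\le f(x')$ and*
$$f(u)+c\,d(u,x)>f(x)\quad\text{for all }u\ne x\text{ near }x.$$
*In particular, $\tau[f](x)\ge-c$. The hypothesis on $E$ holds if $X$ is gauge complete and $f$ is lsc.*

Such an $x$ is a local Ekeland point in the sense of Kummer [16].

*Proof.* Suppose there is no such $x$. Then for every $(x,\mu)\in E$ and $\eta>0$ there is $(u,\nu)\in E$ with
$$0<\mu-\nu\le\eta,\qquad c\,d(u,x)\le\mu-\nu.\tag{3}$$
Indeed, if $\mu>f(x)$, take $u=x$ and lower $\mu$ slightly. If $\mu=f(x)$, take $u\neq x$ close to $x$ with $f(u)+c\,d(u,x)\le f(x)$, and put $\nu=\mu-c\,d(u,x)$.

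Let $K=\max(1,1/c)$ and $\mu_0=\inf\{\mu:(x,\mu)\in E\}+1/(2K)$. The set
$$G=\{((x,\mu),\,K(\mu_0-\mu)):\ (x,\mu)\in E,\ \mu\le\mu_0\}$$
is a nonempty closed subset of $E\times[0,1/2]$. By (3) it satisfies the hypothesis of Lemma 1, in the space $E$, for every gauge.

Take the gauge given by Definition 2(i) for $E$. Every fine chain with graph in $G$ then has its end in $E$, and so its terminal point in $G$. This contradicts Lemma 1.

The last assertion follows from Proposition 1. □

Write $\operatorname{epi}\varphi=\{(x,\mu)\in X\times\mathbb R:\varphi(x)\le\mu\}$.

**Theorem 2.** *Let $X$ be a metric space and $\varphi:X\to\mathbb R\cup\{\pm\infty\}$. If $\operatorname{epi}\varphi$ is gauge complete near $(x^\circ,\varphi(x^\circ))$, then*
$$\hat\tau[\varphi](x^\circ)=\bar\theta[\varphi](x^\circ)=\hat\theta[\varphi](x^\circ).$$
*This applies, in particular, if $X$ is gauge complete near $x^\circ$ and $\varphi$ is lsc near $x^\circ$.*

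*Proof.* We use the localization argument of [14], with Theorem 1 in place of Ekeland's principle. By (1) we may assume that $\hat\theta[\varphi](x^\circ)>-\infty$. Let $-\hat\theta[\varphi](x^\circ)<a<c$ and $\varepsilon>0$. There are $x'\in B_\varepsilon(x^\circ)$ and $\rho\in(0,\varepsilon]$ such that $|\varphi(x')-\varphi(x^\circ)|\le\varepsilon$ and $\varphi\ge\varphi(x')-a\rho$ on $B_\rho(x')$. Put
$$S=\{x\in B_\rho(x'):\ \varphi(x)+c\,d(x,x')\le\varphi(x')\}.\tag{4}$$
Every $x\in S$ satisfies
$$d(x,x')\le a\rho/c<\rho,\qquad d(x,x^\circ)\le2\varepsilon,\qquad|\varphi(x)-\varphi(x^\circ)|\le(1+a)\varepsilon.\tag{5}$$

Let $f=\varphi$ on $B_\rho(x')$ and $f=+\infty$ elsewhere. The corresponding set $E$ of Theorem 1 is closed in $\operatorname{epi}\varphi$ and lies within $(2+a)\varepsilon$ of $(x^\circ,\varphi(x^\circ))$. It is therefore gauge complete for small $\varepsilon$.

Theorem 1 gives $x\in S$ with $\tau[f](x)\ge-c$. By (5), $f=\varphi$ near $x$, so $\tau[\varphi](x)\ge-c$. Letting $\varepsilon\to0$ and using (5) again, we get $\hat\tau[\varphi](x^\circ)\ge-c$. Hence $\hat\tau[\varphi](x^\circ)\ge\hat\theta[\varphi](x^\circ)$.

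The last assertion follows from Proposition 1. □

## 4 Functions Bounded from Below

For $\kappa\in\{\tau,\theta\}$ consider the following property of the space $X$:
$$\sup_{x\in\operatorname{dom}f}\kappa[f](x)=0\quad\text{for every }f\in\mathcal F(X).\tag{$P_\kappa$}$$
Clearly $(P_\tau)$ implies $(P_\theta)$.

A space is *hereditarily Baire* if all its closed subspaces are Baire spaces. By Hurewicz's theorem (see [23]), a metrizable space is hereditarily Baire if and only if it has no closed subspace homeomorphic to $\mathbb Q$.

**Theorem 3.** *Let $X$ be a metric space.*

*(i) $X$ is gauge complete if and only if it has property $(P_\tau)$. In this case $X$ is both $F_\sigma$ and $G_\delta$ in $\tilde X$.*

*(ii) $X$ is weakly gauge complete if and only if it has property $(P_\theta)$. In this case $X$ is hereditarily Baire.*

The proof uses four lemmas. The first constructs a gauge for one closed set of missing points. The next two combine countably many such gauges, and the last supplies the topological conditions needed for this.

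**Lemma 2.** *Let $X$ have property $(P_\theta)$, and let $M\subset\tilde X$ be closed and disjoint from $X$. Then $M\times[0,1]$ is $\mathcal C_1$-avoidable.*

*Proof.* Let $E$ be a nonempty closed subset of $Y$. Put $f(x)=-\max\{t:(x,t)\in E\}$, with $f(x)=+\infty$ if there is no such $t$. Since $[0,1]$ is compact, $f\in\mathcal F(X)$.

Choose $x$ with $\theta[f](x)>-1/6$. Then choose $r>0$ with $3r<d(x,M)$ and $\theta_{3r}[f](x)\ge-r/2$. Put $t=-f(x)$ and
$$U=\{(y,s)\in\tilde Y:\ d(y,x)<s-t+r<3r\}.$$
This set is open and contains the point $(x,t)\in E$. If $(y,s)\in U\cap E$, then $s\le-f(y)\le t+r/2$. As $U$ is open,
$$s\le t+r/2\quad\text{for all }(y,s)\in U\cap\operatorname{cl}E,\tag{6}$$
the closure being taken in $\tilde Y$.

Apply this construction by transfinite recursion to the sets $E_\alpha=Y\setminus\bigcup_{\beta<\alpha}U_\beta$, obtaining $x_\alpha,t_\alpha,r_\alpha,U_\alpha$. Each step removes at least one point, so the sets $U_\alpha$ eventually cover $Y$. For $z\in\tilde Y$ put $\delta(z)=r_\alpha$, where $\alpha$ is the least index with $z\in U_\alpha$. Put $\delta(z)=1$ if there is no such index.

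Let $\gamma:T\to\tilde X$ be a $\delta$-fine chain from $\mathcal C_1$. Its graph meets $Y$, so there is a least $\alpha$ for which $U_\alpha$ meets the graph. Write $x,t,r,U$ for $x_\alpha,t_\alpha,r_\alpha,U_\alpha$. By the minimality of $\alpha$, we have $\delta=r$ at the points of the graph lying in $U$. For the same reason the points of the graph lying in $Y$ belong to $E_\alpha$. By density, the whole graph lies in $\operatorname{cl}E_\alpha$.

Fix $s_0\in T$ with $(\gamma(s_0),s_0)\in U$. Since $\gamma$ is nonexpansive, $d(\gamma(s),x)<s-t+r$ for all $s\in T$ with $s\ge s_0$. Together with (6) this gives
$$s\in T\cap[s_0,t+2r)\ \Longrightarrow\ (\gamma(s),s)\in U\ \text{ and }\ s\le t+r/2.\tag{7}$$

Suppose that $\sup T>t+r/2$. Then $T\cap[s_0,t+r/2]$ is nonempty and compact. Let $s_1$ be its largest element. By (7), $\delta(\gamma(s_1),s_1)=r$, so there is $s\in T\cap(s_1,s_1+r]$. But then $t+r/2<s<t+2r$, contrary to (7).

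Thus $\sup T\le t+r/2$, and by (7) the graph stays in $U$ from $s_0$ on. The end of $\gamma$ is within $3r$ of $x$, so it is not in $M$. □

Call two disjoint subsets $A,B$ of a metric space *unmixed* if there is no nonempty closed set $C$ in which both $A\cap C$ and $B\cap C$ are dense. The next lemma belongs to the classical theory of resolvable sets [17, 19]. Its short proof is included.

**Lemma 3.** *If $A,B$ are unmixed subsets of a metric space $Z$, then there are closed sets $L_1\subset L_2\subset\dots$ covering $Z$ such that $A\cap\operatorname{cl}(B\cap L_n)=\emptyset$ for all $n$.*

*Proof.* Put $C_0=Z$. If $C_\alpha\neq\emptyset$, choose a nonempty relatively open $V_\alpha\subset C_\alpha$ that misses $A$ or misses $B$, and put $C_{\alpha+1}=C_\alpha\setminus V_\alpha$. Take intersections at limit ordinals. The sets $V_\alpha$ partition $Z$.

Each $V_\alpha$ is the increasing union of the closed sets $V_{\alpha,n}=\{z\in C_\alpha:d(z,C_{\alpha+1})\ge1/n\}$. For fixed $n$ these sets are at mutual distances at least $1/n$, so any union of them is closed. Put $L_n=\bigcup_\alpha V_{\alpha,n}$. The union of those $V_{\alpha,n}$ that meet $B$ is closed, contains $B\cap L_n$, and misses $A$. □

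**Lemma 4.** *Let $\mathcal C$ be $\mathcal C_0$ or $\mathcal C_1$. Suppose that $M\times[0,1]$ is $\mathcal C$-avoidable for every closed $M\subset\tilde X$ disjoint from $X$.*

*(i) If $X$ is $F_\sigma$ and $G_\delta$ in $\tilde X$, then $R=\tilde Y\setminus Y$ is $\mathcal C$-avoidable.*

*(ii) If $X$ is hereditarily Baire, then every $G_\delta$ set $R\subset\tilde Y$ disjoint from $Y$ is $\mathcal C$-avoidable.*

*Proof.* We first show that $Y$ and $R$ are unmixed. In case (i) both are $G_\delta$ subsets of the complete space $\tilde Y$, and Baire's theorem applies.

In case (ii), $Y$ is hereditarily Baire. Indeed, suppose it contains a closed copy $Q$ of $\mathbb Q$. The projection of $Q$ to $X$ is closed and countable, so it has an isolated point $x$. Then $Q\cap(\{x\}\times[0,1])$ is a nonempty compact open subset of $Q$, which is impossible.

Now suppose that $Y\cap C$ and $R\cap C$ are dense in a nonempty closed set $C$. Then $C\setminus R$ is meagre in $C$. Hence $Y\cap C$, being dense in $C$, is meagre in itself. This is a contradiction, since $Y\cap C$ is closed in $Y$.

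In both cases take the sets $L_n$ of Lemma 3 for $A=Y$ and $B=R$, and put $L_0=\emptyset$. The projection $M_n$ of $\operatorname{cl}(R\cap L_n)$ to $\tilde X$ is closed and misses $X$. Let $\delta_n$ be a gauge witnessing that $M_n\times[0,1]$ is $\mathcal C$-avoidable. Put
$$n(z)=\min\{n:z\in L_n\},\qquad\delta(z)=\min_{1\le n\le n(z)}\delta_n(z).$$

Suppose that a $\delta$-fine chain from $\mathcal C$ has its terminal point $z$ in $R$, and let $n=n(z)$. Then $z\in M_n\times[0,1]$ and $z\notin L_{n-1}$. The graph of some tail therefore misses the closed set $L_{n-1}$. On this graph $\delta\le\delta_n$, so the tail is $\delta_n$-fine. This contradicts the choice of $\delta_n$. □

**Lemma 5.** *(i) If $X$ has property $(P_\tau)$, then it is $F_\sigma$ and $G_\delta$ in $\tilde X$.*

*(ii) If $X$ has property $(P_\theta)$, then it is hereditarily Baire.*

*Proof.* (i) It is enough to show that $X$ and $\tilde X\setminus X$ are unmixed. Lemma 3, applied in both orders, then shows that both sets are $F_\sigma$.

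Suppose that $C\cap X$ and $C\setminus X$ are dense in a nonempty closed set $C\subset\tilde X$. Choose sets $D_1\subset D_2\subset\dots$ so that $D_k$ is a maximal subset of $C\setminus X$ with mutual distances at least $8^{-k}$. Each $D_k$ is closed, and $d(z,D_k)\le8^{-k}$ for $z\in C$. The series of Takagi type
$$g(z)=\sum_{k=1}^\infty4^kd(z,D_k)$$
thus defines a continuous function $C\to[0,1]$.

Let $x\in C\cap X$ and $k\ge1$. Choose $p\in D_k$ with $d(x,p)\le2d(x,D_k)\le2\cdot8^{-k}$. The terms with index at least $k$ vanish at $p$. Therefore
$$g(x)-g(p)\ge4^kd(x,D_k)-\sum_{j<k}4^jd(x,p)\ge\frac{4^k}{6}\,d(x,p).$$
The point $p\ne x$ is a limit of points of $C\cap X$. So the function $f\in\mathcal F(X)$, equal to $g$ on $C\cap X$ and to $+\infty$ elsewhere, has $\tau[f]=-\infty$ on its domain. This contradicts $(P_\tau)$.

(ii) Suppose not. Then $X$ has a closed subset $Q=\{q_1,q_2,\dots\}$ without isolated points, enumerated without repetition.

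For each $j$ choose points $u_0,u_1,\ldots\in Q$, depending on $j$, whose distances $\rho_k=d(u_k,q_j)$ decrease strictly to $0$. Require also that $\rho_0\le4^{-j}$ and $\rho_0<d(q_i,q_j)$ for $i<j$. Let $w_j:[0,\infty)\to[0,2^{-j}]$ vanish at $0$ and on $[\rho_0,\infty)$, satisfy $w_j(\rho_{k+1})=\sqrt{\rho_k}$, and be affine on each $[\rho_{k+1},\rho_k]$. This function is continuous, and locally Lipschitz on $(0,\infty)$.

Put $f=-\sum_jw_j(d(\cdot,q_j))$ on $Q$ and $f=+\infty$ elsewhere. Then $f\in\mathcal F(X)$. Fix $j$. The sum of the terms with index less than $j$ is Lipschitz near $q_j$, say with constant $L$. The terms with index greater than $j$ are nonpositive and vanish at $q_j$. So for large $k$ and $\rho\in[\rho_{k+1},\rho_k]$,
$$\theta_\rho[f](q_j)\le f(u_{k+1})-f(q_j)\le L\rho-\sqrt\rho .$$
Hence $\theta[f]=-\infty$ on $Q$, contrary to $(P_\theta)$. □

*Proof of Theorem 3.* Lemmas 2, 4 and 5 give both "if" parts and both topological assertions. The "only if" part of (i) follows from Theorem 1.

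It remains to prove the "only if" part of (ii). Suppose that $(P_\theta)$ fails for $f$. After scaling and adding a constant, $\theta[f]<-2$ on $\operatorname{dom}f$ and $\inf f=-1/2$. The set $E=\{(x,t)\in Y:t\le-f(x)\}$ is nonempty, closed in $Y$, and contained in $X\times[0,1/2]$.

Let $A_k$ consist of those $(x,t)\in E$ such that for every $\rho\in(0,1/k]$ there is $u\in B_\rho(x)$ with $(u,t+2\rho)\in E$. Then $E=\bigcup_kA_k$. With closures in $\tilde Y$, put
$$G=\bigcup_k\operatorname{cl}A_k,\qquad R=\operatorname{cl}E\setminus G.$$
The set $R$ is $G_\delta$ and misses $Y$.

Let $\delta$ be any gauge and let $(x,t)\in\operatorname{cl}A_k$. Put $\rho=\min(1/k,\delta(x,t)/3)$, and choose $(x',t')\in A_k$ within $\rho/2$ of $(x,t)$. There is $u\in B_\rho(x')$ such that $(u,s)\in E$ for $s=t'+2\rho$. Then
$$d(u,x)\le3\rho/2\le s-t\le5\rho/2\le\delta(x,t).$$
By Lemma 1, some $\delta$-fine chain from $\mathcal C_1$ has its terminal point in $\operatorname{cl}G\setminus G=R$. So $R$ is not $\mathcal C_1$-avoidable, and $X$ is not weakly gauge complete. □

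**Corollary 3.1.** *For a metric space $X$, each of the properties below implies the other two.*

*(i) $X$ is gauge complete.*

*(ii) The conclusion of Theorem 1 holds for all $f\in\mathcal F(X)$, $x'\in\operatorname{dom}f$ and $c>0$.*

*(iii) If $f:X\to\mathbb R\cup\{+\infty\}$ is lsc, $\sigma>0$, and $\tau[f](x)\le-\sigma$ whenever $0<f(x)<\infty$, then $\sigma\,d(x,\{f\le0\})\le f(x)$ for all such $x$.*

*Proof.* Theorem 1 gives (i) ⇒ (ii).

Assume (ii), and let $f$ be as in (iii), $0<f(x')<\infty$ and $0<c<\sigma$. Apply (ii) to $\max(f,0)$. If the resulting point $x$ had $f(x)>0$, then $\max(f,0)=f$ near $x$ and $\tau[f](x)\ge-c$, which is excluded. So $f(x)\le0$ and $c\,d(x,x')\le f(x')$. Letting $c\to\sigma$ gives (iii).

If $f$ violates $(P_\tau)$, then $f-\inf f+1$ violates (iii). Hence (iii) ⇒ (i) by Theorem 3. □

## 5 Coincidence of the Strict Constants

We can now say exactly when the inequalities in [14, Theorem 1] are equalities for all lsc functions.

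**Theorem 4.** *For a point $x^\circ$ of a metric space $X$, each of the properties below implies the other two.*

*(i) $X$ is gauge complete near $x^\circ$.*

*(ii) $\hat\tau[\varphi](x^\circ)=\hat\theta[\varphi](x^\circ)$ for every $\varphi$ that is lsc near $x^\circ$.*

*(iii) Every $\varphi$ that is lsc near $x^\circ$ and weakly inf-$\theta$-stationary at $x^\circ$ is weakly inf-stationary at $x^\circ$.*

*If they fail, there is a bounded lsc function $\varphi:X\to\mathbb R$ with*
$$\theta[\varphi](x^\circ)=\hat\theta[\varphi](x^\circ)=0,\qquad\hat\tau[\varphi](x^\circ)=-\infty.$$

**Theorem 5.** *A metric space $X$ is weakly gauge complete near $x^\circ$ if and only if $\bar\theta[\varphi](x^\circ)=\hat\theta[\varphi](x^\circ)$ for every $\varphi$ that is lsc near $x^\circ$. If this fails, there is a bounded lsc function $\varphi:X\to\mathbb R$ with*
$$\hat\theta[\varphi](x^\circ)=0,\qquad\bar\theta[\varphi](x^\circ)=-\infty.$$

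The counterexamples are assembled from the pieces given by the next lemma.

**Lemma 6.** *Let $\kappa\in\{\tau,\theta\}$, and let the metric space $Z$ fail $(P_\kappa)$. Let $N\subset Z$ be complete and $c,\varepsilon>0$. Then there are a nonempty closed set $F\subset Z$ disjoint from $N$ and an lsc function $g:F\to[0,\varepsilon]$ with $\kappa[g]\le-c$ everywhere on $F$.*

*Proof.* By scaling, choose $f\in\mathcal F(Z)$ with $\kappa[f]<-c$ on $\operatorname{dom}f$. For $x\in\operatorname{dom}f$ put $S(x)=\{u:f(u)+c\,d(u,x)\le f(x)\}$. This set is closed and contains $x$, and $S(z)\subset S(x)$ whenever $z\in S(x)$.

The inequality $\kappa[f](z)<-c$ is witnessed by points of $S(z)$. For $\kappa=\tau$ these are points $u$ arbitrarily near $z$ with $f(u)<f(z)-c\,d(u,z)$. For $\kappa=\theta$ they are points $u\in B_\rho(z)$ with $f(u)<f(z)-c\rho$, one for each small $\rho$. Consequently $S(z)\ne\{z\}$, and the restriction of $f$ to any $S(x)$ has $\kappa\le-c$ everywhere.

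Choose $x_1\in\operatorname{dom}f$ and $x_{n+1}\in S(x_n)$ with $f(x_{n+1})\le\inf_{S(x_n)}f+1/n$. The set $S(x_{n+1})$ has diameter at most $2/(cn)$, and the oscillation of $f$ on it is at most $1/n$. These nested sets have empty intersection, since a common point $z$ would satisfy $S(z)=\{z\}$.

As $N$ is complete, Cantor's theorem shows that $S(x_n)\cap N=\emptyset$ for large $n$. Take $F=S(x_n)$ with $n$ large, and $g=f-\inf_Ff$. □

*Proof of Theorems 4 and 5.* In Theorem 4, (i) ⇒ (ii) is contained in Theorem 2, and (ii) ⇒ (iii) is trivial.

For the corresponding implication in Theorem 5, let $B_r(x^\circ)$ be weakly gauge complete and let $\varphi$ be lsc near $x^\circ$. Suppose that $\bar\theta[\varphi](x^\circ)<-c<-a<\hat\theta[\varphi](x^\circ)$. Define $S$ by (4), with $\varepsilon$ small. By (5), $S$ is a nonempty closed subset of $B_r(x^\circ)$ on which $\varphi$ is bounded and $\theta[\varphi]<-c$.

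If $x\in S$ and $\rho'$ is small, then $B_{\rho'}(x)\subset B_\rho(x')$, and some $u\in B_{\rho'}(x)$ satisfies $\varphi(u)<\varphi(x)-c\rho'$. This $u$ belongs to $S$. So the function equal to $\varphi$ on $S$ and to $+\infty$ elsewhere violates $(P_\theta)$ in $B_r(x^\circ)$, contrary to Theorem 3.

It remains to construct the two functions, which also proves the converse implications. By Theorem 3 we may assume that every closed ball about $x^\circ$ fails $(P_\kappa)$, where $\kappa=\tau$ for Theorem 4 and $\kappa=\theta$ for Theorem 5.

Put $r_0=1$ and $r_1=1/2$. Given $r_n$, $n\ge1$, Lemma 6 with $N=\{x^\circ\}$ provides a nonempty closed set $F_n\subset B_{r_n}(x^\circ)$ not containing $x^\circ$, and an lsc function $g_n:F_n\to[0,r_n]$ with $\kappa[g_n]\le-n$. Put
$$a_n=d(x^\circ,F_n)\in(0,r_n],\qquad r_{n+1}=\frac{a_n}{(n+2)^2}.$$
The sets $F_n$ are pairwise disjoint, and $F=\{x^\circ\}\cup\bigcup_nF_n$ is closed. Comparing distances to $x^\circ$ gives
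$$B_{a_n/2}(x)\cap F\subset F_n\quad\text{for }x\in F_n.\tag{8}$$

For numbers $c_n\ge r_n$ with $c_n\to0$, define
$$\varphi(x^\circ)=0,\qquad\varphi=g_n-c_n\ \text{ on }F_n,\qquad\varphi=1\ \text{ outside }F.$$
The restriction of $\varphi$ to $F$ is nonpositive, continuous at $x^\circ$, and lsc by (8). Hence $\varphi$ is bounded and lsc on $X$. Moreover $\kappa[\varphi]\le-n$ on $F_n$, and only points of $F$ take part in the convergence $x\xrightarrow{\varphi}x^\circ$. Thus
$$\kappa[\varphi](x^\circ)=-\infty\ \Longrightarrow\ \limsup_{x\xrightarrow{\varphi}x^\circ}\kappa[\varphi](x)=-\infty.\tag{9}$$

*Case $\kappa=\tau$.* Take $c_n=(n+1)r_n$. Then $c_{n+1}=a_n/(n+2)$, so $c_n$ decreases to $0$. On $F_n$ we have $\varphi\le-nr_n\le-n\,d(\cdot,x^\circ)$. Hence $\tau[\varphi](x^\circ)=-\infty$, and $\hat\tau[\varphi](x^\circ)=-\infty$ by (9).

The ball $B_{a_n/2}(x^\circ)$ misses $F_1,\dots,F_n$, so
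$$\frac{\theta_{a_n/2}[\varphi](x^\circ)}{a_n/2}\ge-\frac{2c_{n+1}}{a_n}=-\frac2{n+2}.$$
Therefore $\theta[\varphi](x^\circ)=0$, and so $\hat\theta[\varphi](x^\circ)=0$.

*Case $\kappa=\theta$.* Take $c_n=r_n+\sqrt{r_{n-1}}$. For $\rho\in[r_n,r_{n-1}]$ the ball $B_\rho(x^\circ)$ contains $F_n$, so $\theta_\rho[\varphi](x^\circ)\le-\sqrt\rho$. By (9), $\bar\theta[\varphi](x^\circ)=-\infty$.

Choose $x_n\in F_n$ with $g_n(x_n)\le\inf g_n+a_n/n$. Then $x_n\xrightarrow{\varphi}x^\circ$, and $\theta_{a_n/2}[\varphi](x_n)\ge-a_n/n$ by (8). Therefore $\hat\theta[\varphi](x^\circ)=0$. □

*Remark 1.* The necessity in Theorems 4 and 5 refers to the class of all lsc functions. For a single function, the hypothesis of Theorem 2 is only claimed to be sufficient.

## 6 Geometric Conditions

In length spaces, and so in convex subsets of normed spaces, gauge completeness near a point reduces to the completeness of a ball. Lipschitz functions already detect this.

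**Proposition 2.** *Let $X$ be a length space in which no closed ball about $x^\circ$ is complete. Then there is a 1-Lipschitz function $\varphi:X\to\mathbb R$ with $\theta[\varphi](x^\circ)=\hat\theta[\varphi](x^\circ)=0$ and $\hat\tau[\varphi](x^\circ)\le-1/2$.*

*Proof.* Choose $p_n\in\tilde X\setminus X$ so that the distances $r_n=d(p_n,x^\circ)$ satisfy $r_{n+1}\le r_n/(n+1)$. Put
$$\varphi(x)=\inf_n\big(d(x,p_n)-r_n/2\big).$$
Then $\varphi(x^\circ)=0$ and $\varphi\ge-r_{n+1}/2$ on $B_{r_n/2}(x^\circ)$, so $\theta[\varphi](x^\circ)=0$. Points of $X$ close to $p_n$ show that $\tau[\varphi](x^\circ)\le-1/2$.

Let $x\ne x^\circ$. The infimum defining $\varphi(x)$ is attained or equals $d(x,x^\circ)$, and $\varphi\le d(\cdot,x^\circ)$. So there is $p\in\tilde X\setminus\{x\}$ with $\varphi(u)-\varphi(x)\le d(u,p)-d(x,p)$ for all $u$.

For small $h>0$ take $y\in X$ with $d(y,p)\le h^2$, and a curve from $x$ to $y$ of length at most $d(x,y)+h^2$. Its point $u$ at arc length $h$ satisfies $d(u,x)\le h$ and $d(u,p)\le d(x,p)-h+3h^2$. Hence $\tau[\varphi](x)=-1$. □

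Call $X$ *curve complete* if every nonexpansive mapping $[0,b)\to X$, $0<b<\infty$, has a limit in $X$ at $b$. Every weakly gauge complete space is curve complete. Indeed, one may assume $b\le1$, such a mapping is then a chain that is fine for every gauge, and singletons are $G_\delta$ sets.

We also use the following uniform absence of rectifiable curves.

**(U)** For each $\varepsilon>0$ there is $h>0$ such that $d(x_0,x_m)\le\varepsilon$ whenever $x_0,\dots,x_m\in\tilde X$ satisfy $\max_id(x_{i-1},x_i)\le h$ and $\sum_id(x_{i-1},x_i)\le1$.

Condition (U) holds if $d^p$ is a metric for some $p>1$, since then $d(x_0,x_m)^p\le h^{p-1}$. This covers all snowflaked and all ultrametric spaces.

**Theorem 6.** *(i) Let $X\setminus N$ be locally compact for some complete, possibly empty, set $N\subset X$. Then gauge completeness, weak gauge completeness and curve completeness of $X$ are equivalent.*

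*(ii) Let $X$ satisfy (U). Then $X$ is gauge complete if and only if it is $F_\sigma$ and $G_\delta$ in $\tilde X$. It is weakly gauge complete if and only if it is hereditarily Baire.*

*(iii) A set $X\subset\mathbb R$ is gauge complete if and only if it is $F_\sigma$ and $G_\delta$ and its connected components are closed in $\mathbb R$.*

*Proof.* The necessity of all the conditions follows from Theorem 3 and the observation on curve completeness above. We prove sufficiency.

(i) Suppose that $X$ is curve complete but not gauge complete. Theorem 3 and Lemma 6 give a nonempty closed set $F$ disjoint from $N$ and an lsc function $g:F\to[0,1]$ with $\tau[g]\le-2$. We work in $F$, which is locally compact and curve complete.

Let $\ell\ge d$ be the length distance of $F$, and let $F'$ be the set of points at finite $\ell$-distance from a fixed point. The space $(F',\ell)$ is complete. Indeed, a Cauchy sequence has a subsequence that can be joined by a curve of finite length, and the endpoint of that curve is its $\ell$-limit. Ekeland's principle [11] in $(F',\ell)$ gives a point $x$ with
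$$g(y)\ge g(x)-\ell(x,y)/2\quad\text{for all }y\in F.\tag{10}$$

We now construct a descent curve from $x$ by a standard compactness argument (compare [10]). Choose $r>0$ with $B_r(x)$ compact. For $m\ge1$ put $h=r/m$ and $x_0=x$. For $0\le i<m$ let $x_{i+1}$ minimize $g+d(\cdot,x_i)$ on $B_h(x_i)\subset B_r(x)$. If $d(x_{i+1},x_i)<h$, then $\tau[g](x_{i+1})\ge-1$, which is excluded. Hence $d(x_{i+1},x_i)=h$ and $g(x_{i+1})\le g(x_i)-h$.

The mappings $\gamma_m(t)=x_{\lfloor t/h\rfloor}$, $t\in[0,r]$, satisfy
$$d(\gamma_m(s),\gamma_m(t))\le|s-t|+r/m,\qquad g(\gamma_m(r))\le g(x)-r.$$
A cluster point of this sequence in the compact space $B_r(x)^{[0,r]}$ is a nonexpansive curve from $x$ to a point $y$ with $g(y)\le g(x)-r$. Since $\ell(x,y)\le r$, this contradicts (10).

(ii) By Lemma 4 it is enough to show that $M\times[0,1]$ is $\mathcal C_1$-avoidable for each nonempty closed $M\subset\tilde X$ disjoint from $X$. Choose the number $h(\varepsilon)$ in (U) nondecreasing in $\varepsilon$. Put $\delta(x,t)=h(d(x,M)/4)$ for $x\notin M$, and $\delta=1$ otherwise.

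Let $\gamma\in\mathcal C_1$ be $\delta$-fine. Take $t_0$ with $\gamma(t_0)\in X$, and put $a=d(\gamma(t_0),M)>0$ and $h=h(a/2)$. Given $t\in T$ with $t>t_0$, define
$$t_{i+1}=\max\big(T\cap[t_i,\min(t_i+h,t)]\big).$$
By (U), $d(\gamma(t_i),\gamma(t_0))\le a/2$ for all $i$, and so $\delta(\gamma(t_i),t_i)\le h$. Hence $t_{i+1}>t_i$ whenever $t_i<t$. By maximality, $t_{i+2}>t_i+h$ whenever $t_{i+1}<t$. Thus $t_i=t$ for some $i$, and $d(\gamma(t),\gamma(t_0))\le a/2$. It follows that the end of $\gamma$ is not in $M$.

(iii) By Lemma 4 it is enough to show that $M\times[0,1]$ is $\mathcal C_0$-avoidable for each nonempty closed $M\subset\operatorname{cl}X$ disjoint from $X$.

Let $J$ be a component of $\mathbb R\setminus M$. Since the components of $X$ are closed, each finite endpoint of $J$ is the limit of a sequence in $J\setminus X$. Adding one such sequence to $M$ for each $J$ and each finite endpoint gives a closed set $M'$ disjoint from $X$. Put $\delta(x,t)=d(x,M')/2$ for $x\in X$, and $\delta=1$ otherwise.

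A $\delta$-fine chain with values in $X$ cannot take values on both sides of a point $q\in M'$. Otherwise, since it omits $q$, there would be consecutive elements $t_1<t_2$ of $T$ with $q$ between $\gamma(t_1)$ and $\gamma(t_2)$. This contradicts
$$|\gamma(t_2)-\gamma(t_1)|\le t_2-t_1\le|q-\gamma(t_1)|/2.$$
The first value of the chain lies in some $J$, and is separated from each finite endpoint of $J$ by a point of $M'\cap J$. So the end of the chain lies in $J$. □

Part (i) extends Kruger's theorem even on $\mathbb R^n$.

**Corollary 6.1.** *Let $\varphi:\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$. Suppose that, for some closed set $N$, the restrictions of $\varphi$ to $N$ and to $\mathbb R^n\setminus N$ are lsc. Suppose also that*
$$\varphi(\gamma(1))\le\limsup_{t\to1-}\varphi(\gamma(t))$$
*for every Lipschitz curve $\gamma:[0,1]\to\mathbb R^n$. Then the three constants in (1) coincide at every point where $\varphi$ is finite.*

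*Proof.* The part of $\operatorname{epi}\varphi$ lying over $N$ is complete, and the rest is locally compact. The condition on curves makes $\operatorname{epi}\varphi$ curve complete. Apply Theorems 6(i) and 2. □

**Example 1.** Let $\varphi(x)=|x|+\sin(1/x)$ for $x\ne0$, and $\varphi(0)=0$. Corollary 6.1 applies with $N=\{0\}$, although $\varphi$ is not lsc at $0$. The conclusion of Ekeland's principle itself fails for this function. For any $x$ and any $c\in(0,1)$, points $u\to0$ with $\sin(1/u)=-1$ satisfy $\varphi(u)+c|u-x|\to c|x|-1<\varphi(x)$.

The next two examples separate the three completeness properties.

**Example 2.** Let $X=\{(0,0)\}\cup\{(s,\sin(1/s)):0<s\le1\}\subset\mathbb R^2$. No closed ball about the origin is complete. A nonconstant curve of finite length in $X$ stays in a compact arc, so $X$ is curve complete. By Theorem 6(i) it is gauge complete. Thus $\hat\tau=\hat\theta$ for every lsc function at every point of $X$, including the origin.

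**Example 3.** Let $X$ be the Cantor space $\{0,1\}^{\mathbb N}$, with its usual ultrametric, from which a countable dense set has been removed. Every closed ball of $X$ is $G_\delta$ in its completion, hence hereditarily Baire. By Baire's theorem it is not $F_\sigma$ there. By Theorems 4, 5 and 6(ii), at each point of $X$ one has $\bar\theta=\hat\theta$ for all lsc functions, while $\hat\tau=-\infty$ and $\hat\theta=0$ for some of them.

In general the necessary conditions found above are not sufficient, even in the plane. In the last example the slope detects a descent that no curve realizes. A similar effect appears in [20, Example 3.7].

**Example 4.** In the Euclidean plane put $a_k=(2^{-k},0)$ and $b_{k,n}=(2^{-k},2^{-k}/n)$. Let
$$X_k=\bigcup_{n\ge1}[a_{k+1},b_{k,n}],\qquad X=\bigcup_{k\ge0}X_k.$$
The set $X$ is the union of the discrete set $\{a_k:k\ge1\}$ and a relatively closed subset of the open upper half-plane. So it is $F_\sigma$ and $G_\delta$.

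The segments $(a_{k+1},b_{k,n}]$ are disjoint and open in $X$, and a curve can enter or leave one of them only through $a_{k+1}$. Hence each curve stays in one $X_k$. A nonexpansive curve on $[0,b)$ either returns to $a_{k+1}$ at times tending to $b$, or eventually stays in one segment. So $X$ is curve complete.

Let $f$ be the first coordinate. Then $f>0$, and $\tau[f]\le-1/\sqrt5$ on the half-open segments. The points of $X_k$ near $a_k$ show that $\tau[f](a_k)=-1$ for $k\ge1$. By Theorem 3, $X$ is not gauge complete.

*Remark 2.* The gauges constructed for Theorem 6(ii) and (iii), before Lemma 4 is applied, do not depend on $t$, whereas the gauge of Lemma 2 may. Whether gauges independent of $t$ always suffice in Definition 2(i) is not decided here.

*Remark 3.* Descent of lsc functions along generalized curves is the subject of [10], and the function in Lemma 5(i) is modelled on Takagi's nowhere differentiable function [21]. For the general topology used above, see [9, 17].
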